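# Cutoff and Transverse Avalanches in Wide Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on both layers of a network of $N$ centered quadratic neurons, with mean-field scaling, Gaussian initialization and fixed dimension $d\ge3$. For almost every dataset of at least $d(d+1)/2-1$ labelled points on the sphere, we prove that the squared loss has a cutoff as $N\to\infty$. It stays near its initial value until a time asymptotic to $c_d/(\lambda\sqrt{2\log N})$, then falls to within $o(1)$ of its minimum in a window of relative width $O(1/\log N)$ in probability. The data affect this time through a single eigenvalue $\lambda$. The neurons that narrowly lose the race to the dominant mode are so strongly amplified that they fit everything else at once.

For uniform inputs and a dominant target plus $\varepsilon$ times an orthogonal one, with distinct eigenvalues above the lowest, we determine this avalanche completely. The $k$-th fastest neuron learns the $k$-th eigenvector, and the delays are explicit functions of a Poisson process. For $\varepsilon\to0$ at most polylogarithmically in $N$, the dominant target gives an unbounded speedup when $\varepsilon\gg\log\log N/(\log N)^{3/2}$, and none when $\varepsilon$ is of smaller order.

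## 1 Introduction

In a standard account of gradient training, a mode of strength $\lambda_i$ is learned at a time proportional to $1/\lambda_i$, whatever other modes are present (Saxe et al., 2014; Ben Arous et al., 2025; Ziyin et al., 2026). Calvo (2026) asked whether a dominant mode can help an orthogonal one when both layers of a quadratic network are trained. For a compactly supported initialization in dimension five, that paper proves that the induced coupling is positive to first order in the weak mode. It excludes the Gaussian law, whose characteristics explode arbitrarily fast.

We answer the question for the Gaussian law by working at finite width. The explosions make the coupling strong enough to change the leading order of the learning times.

The mechanism is as follows. Put $R=\sqrt{2\log N}$. The largest initial neurons have size about $R$, and they race toward explosion along the dominant direction. The winner arrives at a time of order $1/R$ and stops when it has fitted what one neuron can. Its closest competitors trail it by times of order $R^{-3}$, so their output weights have already reached order $R^3$. An output weight multiplies the learning rate of its input weights. These runners-up therefore learn the remaining modes long before any fresh neuron could.

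Section 2 sets up the model and Section 3 lists the results. Sections 4–6 treat the first explosion, the cutoff for generic data, and the avalanche for uniform inputs. Sections 7 and 8 cover limitations and earlier work. Appendix A proves the genericity statement.

## 2 Model and initialization

Fix $d\ge3$. Let $\mathrm{Sym}_0$ be the traceless symmetric matrices, with Frobenius norm $|\cdot|$ and orthogonal projection $\Pi$. For $x\in S^{d-1}$ and neurons $\theta_j=(a_j,w_j)$, the network is

$$f(x)=\frac1N\sum_{j=1}^N a_j\Big((w_j^\top x)^2-\frac{|w_j|^2}{d}\Big)=x^\top Mx,\qquad M=\frac1N\sum_j a_j\Pi(w_jw_j^\top).$$

Given a population or empirical law of $(x,y)$, define on $\mathrm{Sym}_0$

$$\mathcal CZ=\tfrac{d(d+2)}2\,\mathbb E[(x^\top Zx)\Pi(xx^\top)],\qquad Y=\tfrac{d(d+2)}2\,\mathbb E[y\,\Pi(xx^\top)].$$

We assume that $\mathcal C$ is positive definite and put $T=\mathcal C^{-1}Y$. Uniform inputs give $\mathcal C=\mathrm{Id}$. The residual is $E=Y-\mathcal CM$, and $\mathcal L=\frac12\langle E,\mathcal C^{-1}E\rangle$ is a constant multiple of the excess squared loss. On the quadratic clock of Calvo (2026), gradient flow is

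$$a_j'=w_j^\top Ew_j,\qquad w_j'=2a_jEw_j.\tag{1}$$

It satisfies

$$\mathcal L'=-\frac1N\sum_j|\theta_j'|^2,\qquad \big(a_j^2-\tfrac12|w_j|^2\big)'=0,\qquad \big|(1/|\theta_j|)'\big|\le2|E|.\tag{2}$$

By the first identity, $E$ is bounded and the finite system exists for all time. The sign of each $w_j$ is immaterial, and we choose it freely.

**Dominance assumption.** $Y$ has a simple eigenvalue $\lambda>0$, with unit eigenvector $u$, and its other eigenvalues have modulus less than $\lambda$. A dominant negative eigenvalue reduces to this case under $(y,a)\mapsto(-y,-a)$.

The initial weights $a_j\sim N(0,1)$ and $w_j\sim N(0,I/d)$ are independent. Write

$$\|\theta\|^2=a^2+d|w|^2,\qquad R=\sqrt{2\log N},\qquad R_\star=e^{\sqrt R},\qquad\kappa_0=\frac{4d+2}{d^2}.$$

A quantity is *negligible* if it is $O(R^{-K})$ for every $K$. Examples are $1/R_\star$ and $R_\star^p/N^c$. Each of the following has probability tending to one:

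- $\max_j\|\theta_j(0)\|^2\le R^2+2d\log R$;
- at most a fraction $e^{-R/4}$ of the neurons have $|\theta_j(0)|>\sqrt R$;
- any given initial empirical moment is within $N^{-1/3}$ of its Gaussian value.

We work on these events. In particular, the invariant in (2) is $O(R^2)$. A neuron of size much larger than $R$ therefore has $|w|\sim\sqrt2|a|$, and its output weight cannot change sign.

**Lemma 1 (Cone).** *Let $Z\in\mathrm{Sym}_0$ have largest eigenvalue $e>0$, and let $\varphi$ be the angle between $w$ and the corresponding eigenspace. Suppose $|E-Z|\le\delta$, with $\delta$ small. Suppose that initially $\varphi$ is small and $0<a\asymp|w|$. Then*

$$\varphi'\le-ca(\varphi-C\delta),\qquad a'=(e+O(\varphi+\delta))|w|^2\asymp a^2.$$

*The neuron explodes after a time of order $1/a$, unless the bound on $E$ fails first.*

*Proof.* The direction $\hat w$ obeys $\hat w'=2a(E-\hat w^\top E\hat w)\hat w$. The gap below $e$ gives the first inequality. Hence $a$ and $|w|$ increase, and the invariant keeps them comparable. ∎

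**Lemma 2 (Background).** *Remove a bounded number of neurons, and let $M_b$ be the contribution of the rest to $M$. Suppose that on $[0,t]$ the rest have size at most $R_\star$ and $\int_0^t|E|=O(1/R)$. Then*

$$M_b'=\kappa_0E+O(|E|/R),\qquad M_b=\kappa_0\int_0^tE+O(R^{-3}).\tag{3}$$

*Let $\perp$ denote the component orthogonal to the matrices fixed by a given subgroup of $O(d)$. Then*

$$|M_b^\perp(t)|\le C\int_0^t|E^\perp|+\text{negligible}.\tag{4}$$

*Proof.* By (2), neurons starting below $\sqrt R$ at most double. The others contribute at most $R_\star^pe^{-R/4}$ to a moment of order $p$. So every moment stays bounded.

The derivative of an empirical moment is linear in $E$, with higher moments as coefficients. Integrating this relation $K$ times gives

$$M_b(t)=\sum_{m<K}\int_{0<t_m<\dots<t_1<t}\mathcal K_m(E(t_1),\dots,E(t_m))+O(R^{-K}).$$

The multilinear maps $\mathcal K_m$ have initial moments as coefficients, and we may replace these by their Gaussian values. The maps are then $O(d)$-equivariant. They send fixed matrices to fixed matrices, which proves (4).

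Each differentiation reverses parity in $a$, so $\mathcal K_0=\mathcal K_2=0$. Wick's formula gives $\mathcal K_1=(2/d^2+4/d)\,\mathrm{Id}=\kappa_0\,\mathrm{Id}$. This proves the second part of (3). The first part holds because each moment changes by $O(1/R)$. ∎

## 3 Main results

Let $\bar E(t)=e^{-\kappa_0t\mathcal C}Y$. Let $\tau(\theta)\in(0,\infty]$ be the explosion time of a single neuron started at $\theta$ and driven by $\bar E$. Label the neurons so that $\tau_j=\tau(\theta_j(0))$ is nondecreasing. This ranking is determined before training. Define

$$c_d=\min_{\alpha,\beta\ge0,\ \alpha^2+d\beta^2=1}\int_0^\infty\frac{dv}{2v^2+4\alpha v+\beta^2},\qquad\tau_*=\frac{c_d}\lambda.\tag{5}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and put $\xi_j=\log(\Gamma_j/\Gamma_1)$.

The *transverse model* has uniform inputs and teacher

$$T=Y=A+\varepsilon B,\qquad A=\nu(uu^\top-I/d),\qquad B\in\mathcal V=\{Z\in\mathrm{Sym}_0:Zu=0\}.$$

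Here $\nu>0$ and $B$ are fixed, so $\lambda=\nu(d-1)/d$. We use an orthonormal eigenbasis $u_1=u,u_2,\dots,u_d$ of $B$. We assume that, for some $2\le r\le d-1$, its eigenvalues on $u^\perp$ satisfy

$$b_2>\dots>b_r>b_{r+1}=\dots=b_d,\qquad|b_i-\nu/d|<\lambda.\tag{6}$$

The mixing $\varepsilon=\varepsilon_N\in(0,1]$ converges and is at least $R^{-p}$ for some $p$. Up to sign, almost every traceless teacher has this form with $\varepsilon=1$.

We prove the following.

1. *First explosion.* $R\tau_1\to\tau_*$ in probability. When neuron 1 takes off, neuron $j\ge2$ has output weight asymptotic in law to $R^3/(2c_d\xi_j)$ (Lemmas 4–5).

2. *Cutoff.* For almost every dataset of size at least $\dim\mathrm{Sym}_0$, all but $o(1)$ of the excess loss disappears within time $O(R^{-3})$ of $\tau_1$, in probability (Theorem 1).

3. *Avalanche.* In the transverse model with $\varepsilon\gg R^{-3}\log R$, neuron $k\le r$ learns $u_k$ after a delay $(s_k+o(1))\log R/(\varepsilon R^3)$. The law of $(s_k)$ is explicit (Theorem 2).

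4. *Threshold for transfer.* If $\varepsilon\ll R^{-3}\log R$, the weak residual has the same limit with and without $A$. If $R^{-3}\log R\ll\varepsilon\ll1$, the presence of $A$ shortens its learning time by an unbounded factor (Theorem 3).

**Remark.** For $\varepsilon\gg\log\log N/\log N$, the delays in item 3 are $o(\tau_1)$. All modes are then learned at the same time to leading order, and that time does not depend on $\varepsilon$ or $B$.

## 4 The first explosion

The minimizers in (5) have $\alpha,\beta>0$. Indeed, the integral diverges at $\beta=0$ and decreases to first order as $\alpha$ leaves zero. Let $\mathcal O$ be the compact set of points $(\alpha,\pm\beta u)$ formed from them. The estimates of this section are uniform over the teachers $A+\varepsilon_NB$.

**Lemma 3 (Single neurons).** *Let $\mathcal U$ be a small neighbourhood of $\mathcal O$. Drive a neuron by a path $E$ with $|E-Y|=O(1/R)$ on $[0,2\tau_*/R]$.*

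*(a) There is $\eta>0$ such that, if $\theta(0)\notin R\,\mathcal U$ and $\|\theta(0)\|\le(1+\eta)R$, then $|\theta|=O(R)$ until time $(\tau_*+\eta)/R$.*

*(b) If $\theta(0)\in R\,\mathcal U$, the neuron explodes at a time $\tau_E<2\tau_*/R$, and $|\theta|\asymp1/(\tau_E-t)$. When $R(\tau_E-t)\to0$,*

$$\theta(t)=\frac{(1,\sqrt2\,u)+o(1)}{2\lambda(\tau_E-t)}.$$

*(c) In case (b), let $\tilde E$ be a second such path with bounded derivative. Then $|\tau_E-\tau_{\tilde E}|\le CR^{-1}\sup|E-\tilde E|+\text{negligible}$.*

*Proof.* Under the constant path $Y$,

$$|a|'\le\lambda|w|^2=\lambda(|w_0|^2+2a^2-2a_0^2).$$

Comparison bounds the explosion time below by $1/\lambda$ times the integral in (5) at $(|a_0|,|w_0|)$. If $w_0\ne0$, the differential inequality is initially strict unless $a_0\ge0$ and $w_0\parallel u$. So every point of $\{\|\theta\|\le1\}\setminus\mathcal O$ survives beyond $\tau_*$. Compactness, continuous dependence and rescaling by $R$ give (a).

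For (b) and (c), extend the paths by constants. Lemma 1 and the invariant give the explosion and its profile. In the clock $\zeta=\int a\,dt$,

$$\frac{dw}{d\zeta}=2Ew,\qquad a^2=a_0^2+\tfrac12(|w|^2-|w_0|^2),\qquad\frac{dt}{d\zeta}=\frac1a.$$

For the constant path $Y$, with eigenvalues $\lambda_i$, the explosion time is therefore

$$\tau^0(a,w)=\int_0^\infty\Big[a^2+\tfrac12\sum_iw_i^2(e^{4\lambda_i\zeta}-1)\Big]^{-1/2}d\zeta.\tag{7}$$

This function is homogeneous of degree $-1$, smooth near $\mathcal O$, and equal to $\tau_*$ on $\mathcal O$.

For $\zeta\le\sqrt R$, both paths have propagators of norm $O(e^{2\lambda\zeta})$, and $a\asymp|w|\asymp Re^{2\lambda\zeta}$. Put $\delta=\sup|E-\tilde E|$ and $\varrho=\sup_{\zeta\le\sqrt R}|t(\zeta)-\tilde t(\zeta)|$. By Duhamel's formula, the two values of $w$, and hence of $a$, differ by a relative amount $O((\delta+\varrho)\zeta)$. Integrating $1/a$ gives $\varrho\le C(\delta+\varrho)/R$. The time remaining after $\zeta=\sqrt R$ is negligible. This proves (c), and taking $\tilde E=Y$ gives $\tau_E<2\tau_*/R$. ∎

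**Lemma 4 (Poisson gaps).** *$R\tau_1\to\tau_*$ in probability, and $(R^3(\tau_j-\tau_1))_{j\ge1}$ converges in finite-dimensional distributions to $(\tau_*\xi_j)_{j\ge1}$.*

*Proof.* Let $\Psi(t)=\Pr(\tau(\theta)\le t)$. Lemma 3 and Gaussian tail bounds give $\Psi(t)=N^{-(\tau_*/s)^2+o(1)}$ when $Rt\to s$ and $s$ is near $\tau_*$. They also show that, when $Rt\to\tau_*$, the law of $\theta/R$ conditioned on $\tau\le t$ concentrates on $\mathcal O$.

Dilating the initial point by $1+h$ amounts to replacing $\bar E(t)$ by $\bar E(t/(1+h))$ and dividing time by $1+h$. For $h=O(R^{-2})$, Lemma 3(c) gives

$$\tau((1+h)\theta)=\frac{\tau(\theta)}{1+h}+O(R^{-4})\qquad\text{on }R\,\mathcal U.$$

With $h=z/R^2$ and $\theta/R$ approaching $\mathcal O$, the dilation reduces $\tau$ by $(z\tau_*+o(1))R^{-3}$. It multiplies Gaussian mass by $e^{-z+o(1)}$. Using both signs of $z$, we obtain

$$\Psi(t+z\tau_*R^{-3})/\Psi(t)\to e^z\qquad\text{whenever }Rt\to\tau_*.$$

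Take $t$ to be the $1/N$ quantile. Then $N\Psi(t+z\tau_*R^{-3})\to e^z$. By independence, the points $R^3(\tau_j-t)/\tau_*$ converge to the Poisson process $(\log\Gamma_j)$. ∎

By Skorokhod's theorem, we can couple the initializations for different $N$ so that these limits hold almost surely. We can also arrange that each event listed in Section 2 or in Lemma 7 holds for all large $N$. We fix such a realization. The dynamical arguments below are deterministic, and their constants may depend on it.

**Lemma 5 (Runners-up).** *Let $t_1$ be the first time a neuron reaches size $R_\star$. That neuron is neuron 1, $t_1=\tau_1+O(R^{-4})$, and $E=\bar E+O(R^{-3})$ on $[0,t_1]$. At time $t_1$ we have $a_1>0$ and $\hat w_1\to u$. For $j\ge2$,*

$$|\theta_j|\le CR+\frac C{\tau_j-\tau_1},\qquad\theta_j=\frac{(1,\sqrt2\,u)+o(1)}{2\lambda(\tau_j-\tau_1)}\quad\text{if }\tau_j-\tau_1=o(1/R).\tag{8}$$

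*Proof.* Until $\min(t_1,2\tau_*/R)$, (3) gives $E=Y-\kappa_0\mathcal C\int E+O(R^{-3})$. Hence $E=\bar E+O(R^{-3})$. Continue this path by $\bar E$ and apply Lemma 3. Each neuron starting in $R\,\mathcal U$ has $\tau_E=\tau_j+O(R^{-4})$, and the others remain $O(R)$. Since $\tau_2-\tau_1\asymp R^{-3}$, the claims follow. ∎

## 5 Cutoff for generic data

A group of neurons with positive output weights can stall only at a residual in

$$\mathcal Z=\{Z=Y-\mathcal C\,\Pi P:\ P\succeq0,\ ZP=0\}.$$

This set contains $0$. Call the data *regular* if the dominance assumption holds and:

- the smallest eigenvalue of $T$ is simple;
- $\mathcal Z$ is finite;
- $u$ is not orthogonal to the top eigenspace of any nonzero $Z\in\mathcal Z$.

**Lemma 6 (Genericity).** *If $n\ge d(d+1)/2-1$, almost every dataset in $(S^{d-1}\times\mathbb R)^n$ has $\mathcal C\succ0$ and is regular, after a possible change of sign of all labels.*

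The proof is in Appendix A.

**Theorem 1 (Cutoff).** *Fix regular data, and let $K_N\to\infty$ with $K_N\le R$. Then $\tau_1\sqrt{2\log N}\to c_d/\lambda$ in probability, and the following hold with probability tending to one.*

1. *$\mathcal L(t)=\mathcal L(0)-o(1)$ for $t\le\tau_1-R^{-3}$.*
2. *$\mathcal L(t)\le e^{-N^{1/4}}$ for $t\ge\tau_1+K_NR^{-3}$.*
3. *The neurons ranked after $K_N$ have combined output $o(1)$, uniformly in $t\ge0$.*

*Proof.* Lemmas 4–5 give the limit and item 1. For the rest, it suffices to show that every subsequence has a further subsequence along which items 2 and 3 hold. Write $t=t_1+sR^{-3}$.

*Step 1: boundedly many neurons matter.* Fix $K$ and consider $0\le s\le K$. Since $\xi_j\to\infty$, (2) and (8) provide $J=J(K)$ such that all neurons $j>J$ stay below size $R^3$. The neurons $j\le J$ stay above $cR^3$, so they keep $0<a_j\asymp|w_j|$. Put

$$P=\frac1N\sum_{j\le J}a_jw_jw_j^\top\succeq0,\qquad\mu=1+\operatorname{tr}P,\qquad G^2=\frac1N\sum_{j\le J}|\theta_j'|^2\le-\mathcal L'.$$

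Lemma 2 gives $E=Y-\mathcal C\Pi P+O(1/R)$. We also have $|\theta_j|^3\le CN\mu$ and $EP=\frac1{2N}\sum_{j\le J}w_j'w_j^\top$. Hence

$$|EP|\le CN^{-1/6}\mu^{1/3}G,\qquad|E'|\le CN^{1/6}\mu^{2/3}G+C.\tag{9}$$

*Step 2: motion away from $\mathcal Z$ is fast and costs loss.* Suppose $E$ is at distance at least $\eta$ from $\mathcal Z\setminus\{0\}$. We claim $|EP|\ge c_\eta\mu|E|$. There are three cases.

- If $\mu$ is large, then $P\succeq c\mu I$, because $\Pi P$ is bounded.
- If $\mu$ is bounded and $E$ is small, then $\Pi P$ is close to $T$. So $P$ has $d-1$ eigenvalues bounded below. A traceless symmetric matrix is controlled by its action on a hyperplane, which gives the claim.
- Otherwise the claim follows from compactness and the definition of $\mathcal Z$.

With (9), this gives

$$G\ge cN^{1/6}\mu^{2/3}|E|.\tag{10}$$

In particular, $-\mathcal L'\ge c(N^{1/3}+|E'|)$ whenever $\operatorname{dist}(E,\mathcal Z)\ge\eta$. The constants depend on $K$ and $\eta$.

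*Step 3: there is a last plateau.* By Helly's theorem, we may assume that the nonincreasing functions $s\mapsto\mathcal L$ converge pointwise on $[0,\infty)$. By Step 2, $E$ is outside any given neighbourhood of $\mathcal Z$ only on a set of $s\le K$ of measure $O(R^3N^{-1/3})$. The limit thus takes finitely many values almost everywhere. Being monotone, it is constant on some $[s_0,\infty)$.

On $[s_0,K]$ the loss drop tends to zero. By Step 2, so does the length of the path of $E$ outside any neighbourhood of $\mathcal Z$. Along a further subsequence, $E$ therefore converges to a single $Z\in\mathcal Z$, uniformly on $[s_0,K]$ for every $K$.

*Step 4: the last plateau is zero.* Suppose $Z\ne0$. Being traceless, it has a positive top eigenvalue. Under the constant path $Z$, the neuron started at $(1,\sqrt2u)$ has $w=\sqrt2e^{2Z\zeta}u$ and $a=|w|/\sqrt2$. By regularity, it enters the cone of Lemma 1 in finite time. The same holds for nearby initial points and nearby paths.

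By (8), runner-up $j$ is at $R^3((1,\sqrt2u)+o(1))/(2c_d\xi_j)$ when $s=0$. By (1) and (2), its relative displacement up to $s_0$ is $O(s_0/\xi_j)$. Fix $j$ large enough. After rescaling, the previous paragraph shows that this neuron explodes before $s=s_0+C\xi_j$. That contradicts global existence, so $Z=0$.

*Step 5: the flow stops.* From $s_0$ on, $E$ is small, and (10) gives $\mathcal L'\le-cN^{1/3}\mathcal L$ as long as the size bounds of Step 1 hold. During that time $\int|E|=O(N^{-1/3})$. By (2), those bounds therefore persist forever, up to a factor two. This proves item 2. Item 3 follows from (3), because the neurons $J<j\le K_N$ contribute negligibly. ∎

## 6 The transverse avalanche

We now work in the transverse model. It is not regular: the runners-up point along $u$, which the later residuals annihilate. Their small transverse coordinates decide what happens.

Let $\lambda_1=\lambda$ and $\lambda_i=\varepsilon b_i-\nu/d$ be the eigenvalues of $T$. Let $\bar\lambda_k$ and $\bar b_k$ denote averages over $i>k$. Put

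$$B_k=\sum_{i>k}(b_i-\bar b_k)u_iu_i^\top,\qquad\gamma_i=\lim_N\frac{2\lambda_i}\lambda,\qquad\Delta_N=\frac{\log R}{\varepsilon R^3}.$$

Thus $B_1=B$, $B_r=0$, and $\gamma_i<2$ for $i\ge2$. We write $w_{ji}=w_j^\top u_i$. Neuron $j$ is a *front neuron* if $\tau_j-\tau_1\le R^{-3}\log^2R$.

**Lemma 7 (Transverse seeds).** *With probability tending to one, for all $i\ge2$, every front neuron has $|w_{ji}(0)|\le C\log R$, and every $j\le r$ has $|w_{ji}(0)|\ge1/\log R$.*

*Proof.* Here $\bar E=e^{-\kappa_0t}T$, so $\tau^0=(1-e^{-\kappa_0\tau})/\kappa_0$. Let $\hat w_\perp$ be the component of $\hat w$ orthogonal to $u$. On $R\,\mathcal U$, formula (7) gives

$$\tau^0(a,w)/\tau^0(a,|w|u)-1\asymp|\hat w_\perp|^2.\tag{11}$$

Consider neurons with $\|\theta\|^2\ge R^2-4\log R$ and direction within $1/R$ of a given point of $\mathcal O$. Their expected number is of order $R$, so one exists with probability tending to one. The function $\|\theta\|\tau^0(\theta)$ has a smooth minimum at that point. Every front neuron therefore has $\|\theta\|\tau^0\le\tau_*+CR^{-2}\log^2R$. Now (11) gives the upper bound.

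For the lower bound, take $t$ with $Rt\to\tau_*$ and condition on $a/|w|$. The radius $\|\theta\|$ is independent of the uniform direction $\hat w$. By (11), $\Pr(\tau\le t\mid\hat w)$ is between $e^{-CR^2|\hat w_\perp|^2}$ and $1$ times its value at $\hat w=u$. Conditionally on $\tau\le t$, the vector $R\hat w_\perp$ thus has bounded density, outside an event of vanishing probability. The ranges of $t$ used in Lemma 4 contain a bounded expected number of neurons. A union bound finishes the proof. ∎

We next describe the best fit by $k\le r$ positive neurons. Let $X\in\mathrm{Sym}_0$ have eigenvalues $x_1\ge\dots\ge x_d$, with $x_k>x_{k+1}$, and eigenvectors $v_i$. Decompose it as

$$X=\Pi P_*+\mathcal E_k(X),\qquad P_*=\sum_{i\le k}(x_i-\bar x_k)v_iv_i^\top,\qquad\mathcal E_k(X)=\sum_{i>k}(x_i-\bar x_k)v_iv_i^\top.$$

The Frobenius distance between symmetric matrices is at least the distance between their ordered spectra (Hoffman and Wielandt, 1953). If $\tilde P\succeq0$ has rank at most $k$, the last $d-k$ eigenvalues of $\Pi\tilde P$ coincide. Hence $|X-\Pi\tilde P|\ge|\mathcal E_k(X)|$.

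Let $P\succeq0$ have rank $k$, and let $Z\in\mathrm{Sym}_0$ satisfy $ZP=0$. Say that $(P,Z)$ has *margin* $c$ if the positive eigenvalues of $P$ exceed $(1+c)\lambda_{\max}(Z)$. Apply the last inequality to $X=\Pi P+(1+c)Z$ and expand the square:

$$\langle Z,\Pi(\tilde P-P)\rangle\le\frac{|\Pi(\tilde P-P)|^2}{2(1+c)}.\tag{12}$$

Adding (12) for two pairs shows that $\mathcal E_k$ is Lipschitz on matrices whose decomposition has margin $c$. The constant depends only on $c$. First-order perturbation theory also gives, for $g$ near $1$ and $X$ bounded,

$$\mathcal E_1(gA+\varepsilon X)=\varepsilon\,\Pi_{\mathcal V}X+O(\varepsilon^2),\tag{13}$$

where $\Pi_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$.

Set $\varepsilon_1=1$, set $\varepsilon_k=\varepsilon$ for $k\ge2$, and put $\omega_k=\varepsilon_k^{4/3}N^{1/3}$. Define

$$P_k=\frac1N\sum_{j\le k}a_jw_jw_j^\top,\qquad X_k=E+\Pi P_k,\qquad h_k^2=|E|^2-|\mathcal E_k(X_k)|^2.$$

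Thus $X_k$ is the target left to the first $k$ neurons by the others. For $j\le k$, let

$$p_j^{(k)}=\lambda_j-\bar\lambda_k,\qquad\theta_j^{(k)}=(Np_j^{(k)}/2)^{1/3}(1,\sqrt2u_j).$$

The state is *$(k,\delta)$-settled* if $|E-\varepsilon B_k|\le\delta\varepsilon_k$ and $|\theta_j-\theta_j^{(k)}|\le\delta|\theta_j^{(k)}|$ for all $j\le k$.

**Lemma 8 (Tracking).** *Let $\delta$ be small. Suppose the state is $(k,\delta)$-settled at $t_0$ and $\int_{t_0}^t|X_k'|\le\delta\varepsilon_k$. Then it is $(k,C\delta)$-settled on $[t_0,t]$, the decomposition of $X_k$ has a fixed margin, and*

$$|E-\mathcal E_k(X_k)|\le Ch_k,\qquad h_k'\le-c\,\omega_kh_k+C|X_k'|.\tag{14}$$

*The constants do not depend on $N$, $\varepsilon$ or $\delta$.*

*Proof.* Consider a $(k,\delta')$-settled state with $\delta'$ small. Let $Q$ project onto the range of $P_k$. Let $Z$ be the projection of $E$ onto $\{Z\in\mathrm{Sym}_0:ZP_k=0\}$. Then $|E-Z|\le C|EQ|\le C\delta'\varepsilon_k$.

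The least positive eigenvalue of $P_k$ is $p_k^{(k)}(1+O(\delta'))$, and

$$p_k^{(k)}-\lambda_{\max}(\varepsilon B_k)=\lambda_k-\lambda_{k+1}\asymp\varepsilon_k\asymp p_k^{(k)}.$$

So $(P_k,Z)$ has a fixed margin. By Weyl's inequality, so does the decomposition $(P_*,E_*)$ of $X_k$.

Put $D=E-E_*=\Pi(P_*-P_k)$. By (12), both $\langle Z,D\rangle$ and $-\langle E_*,D\rangle$ are at most $|D|^2/(2+2c)$. Insert these bounds in

$$|D|^2=\langle E-Z,D\rangle+\langle Z-E_*,D\rangle,\qquad h_k^2=|D|^2+2\langle E_*,D\rangle=2\langle E,D\rangle-|D|^2.$$

The result is $c|D|\le h_k\le C|EQ|$.

Let $G^2=N^{-1}\sum_{j\le k}|\theta_j'|^2$. Then $G^2\ge4N^{-1}\sum_{j\le k}a_j^2|Ew_j|^2\ge c\,\omega_kh_k^2$. The gradient of $\frac12|\mathcal E_k|^2$ is $\mathcal E_k$, so $h_kh_k'=-G^2+\langle D,X_k'\rangle$. Also $G=0$ when $h_k=0$. Hence, in the integrated sense,

$$h_k'\le-c\sqrt{\omega_k}\,G+C|X_k'|.$$

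This gives (14) and $h_k\le C\delta\varepsilon_k$. It also bounds the displacement of each of the $k$ neurons by $\sqrt N\int G\le C\delta(\varepsilon_kN)^{1/3}$. Since $\mathcal E_k$ is Lipschitz, $E$ moves by at most $C\delta\varepsilon_k$. For $C\delta<\delta'$, a continuity argument concludes. ∎

**Lemma 9 (Recruitment).** *Let $k\le r$. Suppose that at a time $t_k$:*

- *$|\theta_k|=R_\star$, $a_k>0$ and $\hat w_k\to u_k$;*
- *the neurons $j>k$ have size $O(R^3)$ and satisfy the hypotheses of Lemma 2;*
- *$X_k=gT+o(\varepsilon_k)$ for a scalar $g\to1$;*
- *if $k\ge2$, the state is $(k-1,o(1))$-settled and $h_{k-1}$ is negligible.*

*Then there is $t_k^+$, with $t_k^+-t_k$ negligible, at which the state is $(k,o(1))$-settled and $h_k$ is negligible.*

*Proof.* During a negligible time, $X_k$ and the neurons $j>k$ move negligibly. Let $Z=\lim T$ if $k=1$, and $Z=B_{k-1}$ otherwise. Its top eigenvalue $e>0$ is simple, with eigenvector $u_k$, and $E(t_k)/\varepsilon_k\to Z$.

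*Step 1: growth to a small output.* Fix a small $\delta$, and put $q=a_k|w_k|^2/(N\varepsilon_k)$. While $E/\varepsilon_k$ is near $Z$, Lemma 1 gives $a_k'\asymp\varepsilon_ka_k^2$. The output of neuron $k$ then has total variation $O(\varepsilon_kq)$.

Consequently $|E/\varepsilon_k-Z|\le C\delta$ while $q\le\delta$. This is immediate for $k=1$. For $k\ge2$ it follows from (14) with index $k-1$ and the Lipschitz bound. So $q$ reaches $\delta$ within time $O(1/(\varepsilon_kR_\star))$. At that moment $|\hat w_k-u_k|\le C\delta$, and the earlier neurons are within relative distance $C\delta$ of $\theta_j^{(k-1)}$.

*Step 2: the limiting flow.* Measure weights in units of $(\varepsilon_kN)^{1/3}$, the residual in units of $\varepsilon_k$, and time in units of $1/\omega_k$. On bounded time intervals, the rescaled neurons approach the gradient flow of

$$\tfrac12\Big|T_*-\sum_ja_j\Pi_*(w_jw_j^\top)\Big|^2.\tag{15}$$

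If $\varepsilon_k$ is bounded below, this is immediate, with $T_*=\lim T/\varepsilon_k$, $\Pi_*=\Pi$ and $1\le j\le k$. In this case put $d_*=d$.

If $k\ge2$ and $\varepsilon\to0$, it holds with $T_*=B$, $\Pi_*=\Pi_{\mathcal V}$ and $2\le j\le k$. In this case put $d_*=d-1$. To see the convergence, note that $|E|\le C\varepsilon$ by monotonicity. So $|X_1'|\le C\varepsilon\omega_k$ while the rescaled neurons $2,\dots,k$ are bounded. Since $\omega_k/\omega_1\to0$, Lemma 8 with index 1 gives $E=\mathcal E_1(X_1)+o(\varepsilon)$ after a vanishing initial layer. It also keeps neuron 1 within relative distance $C\delta$ of its reference point. Now apply (13).

*Step 3: a diagonal solution.* The flow of (15) has solutions $\theta_j=(p_j/2)^{1/3}(1,\sqrt2u_j)$, where

$$p_j'=6a_jp_je_j,\qquad e_j=(T_*)_{jj}-p_j+d_*^{-1}\sum_ip_i.$$

Start one with the earlier neurons at their rescaled reference points for stage $k-1$, and with $p_k=\delta$. All $e_j$ are initially positive. They stay nonnegative, because $e_j'\ge0$ when $e_j=0$.

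There are fewer than $d_*$ neurons, so $I-\mathbf 1\mathbf 1^\top/d_*$ is positive definite with a nonnegative inverse. Thus the $p_j$ increase to the rescaled values $p_j^{(k)}$, and the earlier neurons have moved by $O(p_k)$ at any time. Once $p_k$ exceeds a fixed small $\delta_1$, convergence is exponential at a rate independent of $\delta$.

*Step 4: stability.* Let $\varrho$ be the distance between this solution and the one started from the endpoint of Step 1. Initially $\varrho\le C\delta$. Write $a=(p_k/2)^{1/3}$.

Suppose $\varrho\le a^2$ and $p_k\le\delta_1$. Along the segment joining the two solutions, the Hessian of (15) has the following structure.

- The earlier neurons are within $O(a^2)$ of a local minimizer of their own loss, so their block is at least $-Ca^2$.
- The cross terms are $O(a^2)$.
- The block of neuron $k$ is, up to $O(a^2)$, minus the Hessian of $a_kw_k^\top Zw_k$ at $a(1,\sqrt2u_k)$. That Hessian has largest eigenvalue $4ea$.

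Hence $\varrho'\le(4ea+Ca^2)\varrho$. Meanwhile $(a^2)'=(4ea+O(a^4))a^2$, and $\int a^2\le C$ because $a'\asymp a^2$. So $\varrho/a^2$ grows by a bounded factor, and it stays $O(\delta^{1/3})$ until $p_k=\delta_1$.

Given $\eta>0$, wait a further time after which the diagonal solution is within $\eta$ of its limit. This time does not depend on $\delta$. For $\delta$ small and then $N$ large, the actual state is $(k,C\eta)$-settled. Let $\eta\to0$ slowly with $N$. After an additional time $1/R_\star$, (14) makes $h_k$ negligible. ∎

Define $s_1=0$, and define $s_2,\dots,s_r$ successively by

$$\sum_{m=1}^{k-1}(s_{m+1}-s_m)(b_k-\bar b_m)=c_d\,\xi_k\,(3-\gamma_k).\tag{16}$$

The right side increases strictly with $k$, while $b_k$ decreases and $b_k>\bar b_{k-1}$. So $s_1<\dots<s_r$. Since $\xi_2$ is a standard exponential variable, the first delay $s_2$ is exponential with mean $c_d(3-\gamma_2)/b_2$.

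**Theorem 2 (Avalanche).** *In the transverse model under (6), suppose $\varepsilon R^3/\log R\to\infty$. There are random times $t_1<\dots<t_r<t_{r+1}=\infty$ with the following properties.*

1. *$t_1\sqrt{2\log N}\to c_d/\lambda$ in probability, and $((t_k-t_1)/\Delta_N)_{k\le r}$ converges in law to $(s_k)_{k\le r}$.*
2. *In probability, $E-T\to0$ uniformly on $[0,t_1]$, and $E/\varepsilon\to B_k$ uniformly on $[t_k+R^{-4},t_{k+1})$.*
3. *In probability, uniformly for $t\ge t_r+R^{-4}$ and $k\le r$,*

$$N^{-1}a_kw_kw_k^\top=(\lambda_k-\lambda_d)\big(u_ku_k^\top+o(1)\big).$$

*Proof.* Let $t_k$ be the time at which neuron $k$ reaches size $R_\star$, and put $g=e^{-\kappa_0t_1}$. By Lemma 5, Lemma 9 applies with $k=1$, and $X_1=gT+O(R^{-3})$. Thus $|E|\le C\varepsilon$ at $t_1^+$ and, by monotonicity, ever after. For $t-t_1=O(\Delta_N)$,

$$\int_{t_1}^t|E|=O(R^{-3}\log R)=o(\varepsilon).\tag{17}$$

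Suppose inductively that Lemma 9 has been applied at times $t_m=t_1+(s_m+o(1))\Delta_N$ for $m\le k$. We follow the flow from $t_k^+$ until another neuron reaches $R_\star$, within the range $t-t_1\le(s_r+1)\Delta_N$.

*Step 1: the residual.* By (3) and (17), $X_k=gT+o(\varepsilon)$, and its total variation after $t_k^+$ is $o(\varepsilon)$. Lemma 8 keeps the state $(k,o(1))$-settled and $h_k$ negligible. Hence

$$E=\mathcal E_k(X_k)+\text{negligible}=\varepsilon(B_k+o(1)).$$

Apply (4) to the group of orthogonal matrices commuting with $A$ and $B$. Its fixed matrices are diagonal, with equal entries for $i>r$. The map $\mathcal E_k$ is Lipschitz and preserves these matrices, so

$$|E^\perp(t)|\le C|X_k^\perp|+\text{negligible}\le C\int_0^t|E^\perp|+\text{negligible}.$$

The outer inequality also holds before $t_1$ and in the earlier stages. The intervals $[t_m,t_m^+]$ contribute negligibly to the integral. By Gronwall's inequality, $E^\perp$ is negligible outside those intervals, and so is $X_k^\perp$. It follows that the off-diagonal entries of $E$ are negligible, as are the entries $E_{ii}$ with $i\le k$.

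*Step 2: the race.* A neuron outside the front has size $O(R^3/\log^2R)$ at $t_1$. By (2) and (17), it at most doubles.

A front neuron $j\ge2$ has $a_j=R^{3+o(1)}$ at $t_1$, so its clock satisfies $e^{2\lambda\zeta}=R^{2+o(1)}$. Before $t_1$, the residual is diagonal up to negligible terms, with $E_{ii}=\lambda_i+O(1/R)$. Lemma 7 then gives $|w_{ji}(t_1)|\le R^{\gamma_i+o(1)}$ for $i\ge2$, with equality if $j\le r$.

After $t_1$, suppose these coordinates remain below $R^{3-\eta}$ for some $\eta>0$. Step 1 and (17) show that $a_j$ changes by $O(R^{3-2\eta}\log R)=o(a_j)$. Moreover $w_{ji}'=2a_jE_{ii}w_{ji}$, up to negligible errors that are amplified by at most a power of $R$.

Write $t=t_1+s\Delta_N$. Let $e_i(s)=(B_m)_{ii}$ for $s_m\le s<s_{m+1}$, and set

$$\chi_{ji}(s)=\gamma_i+\frac1{c_d\,\xi_j}\int_0^se_i.$$

By (8), $|w_{ji}|=R^{\chi_{ji}(s)+o(1)}$ for $k<j\le r$. For front neurons $j>r$, the exponent is at most $\max(\gamma_i,\chi_{r+1,i}(s))+o(1)$.

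Suppose $k<r$ and $s\le s_{k+1}$. For $i\le k+1$, the function $\int_0^se_i$ is convex up to $s_i$ and constant afterwards. By (16), it first attains its maximum $c_d\xi_i(3-\gamma_i)$ at $s_i$. For $i>k+1$ and $s>0$, we have $\chi_{ji}<\chi_{j,k+1}$. Since $\xi_j$ is strictly increasing, every exponent with $j>k$ is below $3$, with the single exception

$$\chi_{k+1,k+1}(s_{k+1})=3.$$

This justifies the assumed bound for $s<s_{k+1}$. For $j>k+1$, the bound also persists slightly beyond $s_{k+1}$.

*Step 3: the next winner.* Let $k<r$, and consider neuron $k+1$ at $s=s_{k+1}-\eta$. Its coordinate $z=w_{k+1,k+1}$ has size $R^{3-O(\eta)}$. For small $\eta$, the ratios $q_i=w_{k+1,i}/z$ satisfy $|q_1|\le R$, and $q_i=o(1)$ for $i\notin\{1,k+1\}$. By Step 1, for $i\neq k+1$,

$$q_i'=-2a_{k+1}\big[(E_{k+1,k+1}-E_{ii})q_i+\text{negligible}\big],\qquad E_{k+1,k+1}-E_{ii}\ge c\varepsilon.$$

So the ratios decay and $a_{k+1}'\ge c\varepsilon z^2>0$. The invariant then gives $(\log|z|)'\ge c\varepsilon\max(R^3,|z|)$. The neuron reaches $R_\star$ within time $(O(\eta)+o(1))\Delta_N$. On the way $\int\varepsilon a_{k+1}\ge c\sqrt R$, so its direction tends to $u_{k+1}$.

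Since $\eta$ is arbitrary, $t_{k+1}=t_1+(s_{k+1}+o(1))\Delta_N$. Lemma 9 appl
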